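\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{natbib}

\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\KL}{KL}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Price of Removing $\ln\ln T$ from the Data-Dependent Squint Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Orabona26} removed the $\ln\ln T$ term from the regret of Squint by giving up its dependence on the data. We keep this dependence and determine what it costs.
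First, for any $\delta\in(0,1]$, we give an anytime, scale-free algorithm that replaces $\ln\ln T$ with the constant $\ln\ln(9/\delta)$. Its regret has one extra term, $\delta$ times the square root of the learner's own cumulative variance. This trade-off is optimal as $\delta\to0$, including the leading constant.
Then, we show that a single integral inequality characterizes the functions of the variance $V$ and of $T$ that can replace $\ln\ln T$ when there is no extra term. All of them are obtained by changing the prior. In particular, an anytime algorithm with $\mathcal{O}(\sqrt T)$ regret must pay $\ln(T/V)$ in its second-order bound, while $\ln\ln(T/V)$ suffices if $T$ is known.
\end{abstract}

\section{Background}
A parameter-free algorithm for learning with experts competes with all the distributions $\bu\in\Delta^{d-1}$ at once, paying for each one through its divergence $\KL(\bu;\bpi)$ from a prior $\bpi$. In round $t$, it plays $\bx_t\in\Delta^{d-1}$ and then observes the losses $\bg_t$. We write
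\[
r_{t,i}=\langle\bg_t,\bx_t-\be_i\rangle,\qquad
R_T(\bu)=\sum_{t=1}^T\sum_{i=1}^d u_i r_{t,i},\qquad
V_T(\bu)=\sum_{t=1}^T\sum_{i=1}^d u_i r_{t,i}^2,
\]
and we abbreviate $R_{T,i}=R_T(\be_i)$ and $V_{T,i}=V_T(\be_i)$. For losses in $[0,1]$, Squint~\citep{KoolenVE15} guarantees
\begin{equation}
\label{eq:squint}
R_T(\bu)=\mathcal{O}\left(\sqrt{V_T(\bu)\,(\KL(\bu;\bpi)+\ln\ln T)}+\KL(\bu;\bpi)+\ln\ln T\right).
\end{equation}
We call the term added to the divergence the \emph{overhead}. A constant overhead is possible in the data-independent bound~\citep{ChernovV10,OrabonaP16}
\begin{equation}
\label{eq:worst}
R_T(\bu)=\mathcal{O}\left(\sqrt{T\,(\KL(\bu;\bpi)+1)}\right).
\end{equation}
\citet{Orabona26} obtained \eqref{eq:worst} from the Squint potential by replacing the variance with $T$, choosing a Gaussian prior of variance of order $1/T$, and using a doubling trick.

Neither bound implies the other, so one would like to remove $\ln\ln T$ without losing $V_T(\bu)$. We will prove that \emph{no anytime algorithm satisfies both \eqref{eq:squint} and \eqref{eq:worst}}, and we will find the entire trade-off between them. We will also show that a single additive term removes the obstacle. Let
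\[
Q_T=\sum_{t=1}^T\sum_{i=1}^d x_{t,i}\,r_{t,i}^2
\]
be the cumulative variance of the losses under the learner's own distributions. We will achieve
\begin{equation}
\label{eq:goal}
R_T(\bu)=\mathcal{O}\left(\sqrt{V_T(\bu)\,(\KL(\bu;\bpi)+1)}+\sqrt{Q_T}+\KL(\bu;\bpi)+1\right),\quad\forall T,\ \forall\bu\in\Delta^{d-1}.
\end{equation}
This implies \eqref{eq:worst}, as well as the small-loss bound and the stochastic fast rates of Squint, all without iterated logarithms.

\section{Main Results}
We collect first the standard facts used in both upper bounds. For real $z_i$ and $|y|<1$,
\begin{equation}
\label{eq:basic}
\sum_i u_iz_i\le\KL(\bu;\bpi)+\ln\sum_i\pi_ie^{z_i},
\qquad
\ln(1+y)\ge y-\frac{y^2}{2(1-|y|)}~.
\end{equation}
Moreover, given $H,B>0$ and $V\ge0$, let $y=\min\{1/B,\sqrt{2H/V}\}$ and $\bar\beta=y/(1+yB)\le 1/(2B)$. Then,
\begin{equation}
\label{eq:tune}
\frac{H}{\bar\beta}+\frac{\bar\beta V}{2(1-\bar\beta B)}=HB+\frac Hy+\frac{yV}2\le\sqrt{2VH}+2HB~.
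\end{equation}

\subsection{Removing the $\ln\ln T$ Term}
\label{sec:upper}
In this subsection, the losses are arbitrary vectors in $\R^d$. The overhead of Squint comes from spreading a fixed prior over many scales of the betting fraction $\beta$. We will instead concentrate the prior around a scale $\theta_t$ of order $1/\sqrt{Q_t}$, which moves with the data. The best fraction can be much smaller than $\theta_t$, where the prior has little mass. To compensate, we will raise the wealth of such a fraction to the power $\theta_t/\beta$. This creates a second-order error, but one that is controlled by $Q_t$.

\paragraph{The algorithm.}
Fix $\delta\in(0,1]$ and set $\delta_0=\delta/9$ and $\alpha=1/\ln(1/\delta_0^2)\in(0,1)$.
Let $B_t=\max_{j\le t}\max_{i,i'}(g_{j,i}-g_{j,i'})$, with $B_0=0$. We play $\bpi$ up to and including the first round $t_0$ with $B_{t_0}>0$. The regret is zero before that round. Following \citet{Cutkosky19}, define the clipped coins
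\[
c_{t,i}=0\quad(t\le t_0),\qquad c_{t,i}=r_{t,i}B_{t-1}/B_t\quad(t>t_0).
\]
They satisfy $\langle\bx_t,\bc_t\rangle=0$, $|c_{t,i}|\le\min\{B_{t-1},|r_{t,i}|\}$, and $|r_{t,i}-c_{t,i}|\le B_t-B_{t-1}$.
Let $w_t=\sum_ix_{t,i}c_{t,i}^2$ and, for $t\ge t_0$, let
\[
D_t=\sqrt{B_t^2+\sum_{j\le t}w_j},\qquad
\theta_t=\frac{\delta_0}{D_t},\qquad
\sigma_t=4\sum_{j=t_0+1}^t\theta_{j-1}w_j,\qquad
\kappa_t(\beta)=\max\{\beta,\theta_t\}~.
\]
Since $D_{j-1}^2\ge w_1+\dots+w_j$, comparison with $\int z^{-1/2}\dd z$ gives $\sigma_t\le8\delta_0D_t$.
For $0<\beta\le1/(2B_{t-1})$, define
\[
Z_t(\beta)=\sum_{i=1}^d\pi_i\prod_{j\le t}(1+\beta c_{j,i}),\qquad
G_t(\beta)=\frac{\ln Z_t(\beta)}{\beta},\qquad
p_{t+1,i}(\beta)=\frac{\pi_i\prod_{j\le t}(1+\beta c_{j,i})}{Z_t(\beta)}~.
\]
The function $G_t$ is continuous and bounded. Omitting the argument $\beta$, the prediction is
\begin{equation}
\label{eq:alg}
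\bx_{t+1}\propto\int_0^{1/(2B_t)}\kappa_t^{-\alpha}\,e^{\kappa_t(G_t-\sigma_t)}\,\bp_{t+1}\dd\beta,\qquad t\ge t_0~.
\end{equation}
For comparison, setting $\alpha=\theta_t=\sigma_t=0$ gives the product form of Squint with the prior $1/\beta$.

\paragraph{The potential.}
We compare the potential $\Phi_t$ with the current mass $N_t$ of the prior, where
\[
\Phi_t=\int_0^{1/(2B_t)}\kappa_t^{-1-\alpha}e^{\kappa_t(G_t-\sigma_t)}\dd\beta,
\qquad
N_t=\int_0^\infty\kappa_t^{-1-\alpha}\dd\beta=\left(1+\frac1\alpha\right)\theta_t^{-\alpha}~.
\]

\begin{lemma}
\label{lem:pot}
For all $t\ge t_0$, we have $\Phi_t\le2N_t$.
\end{lemma}
\begin{proof}
The claim holds at $t_0$, because $G_{t_0}=\sigma_{t_0}=0$. For $t>t_0$, we go from $\Phi_{t-1}$ to $\Phi_t$ in two steps.

First, update $G$ and $\sigma$, keeping $\theta=\theta_{t-1}$, $\kappa=\kappa_{t-1}$, and the domain of integration fixed. On this domain, $\kappa B_{t-1}\le1/2$. Let $m(\beta)=\langle\bp_t(\beta),\bc_t\rangle$, so that $|m|\le B_{t-1}$ and $Z_t=(1+\beta m)Z_{t-1}$. We have
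\[
e^{\kappa(G_t-G_{t-1})}=(1+\beta m)^{\kappa/\beta}\le1+\kappa m+\kappa\theta m^2~.
\]
This is immediate if $\kappa=\beta$. If $\kappa=\theta$, it follows from $(1+\beta m)^{\theta/\beta}\le e^{\theta m}\le1+\theta m+\theta^2m^2$.
The right-hand side of the display is at least $1/2$. Also, $y=\kappa(\sigma_t-\sigma_{t-1})=4\kappa\theta w_t$ lies in $[0,1]$, so $e^{-y}\le1-y/2$. Hence, the integrand is multiplied by at most
\[
1+\kappa m+\kappa\theta m^2-\frac y4=1+\kappa\left(m+\theta m^2-\theta w_t\right).
\]
Let $\E_\beta$ denote the average under the density proportional to $\kappa^{-\alpha}e^{\kappa(G_{t-1}-\sigma_{t-1})}$. By \eqref{eq:alg}, $\E_\beta[\bp_t]=\bx_t$. So, $\E_\beta[m]=0$ and, by Jensen's inequality, $\E_\beta[m^2]\le\E_\beta[\sum_ip_{t,i}c_{t,i}^2]=w_t$. Therefore, the first step does not increase the integral.

Second, shrink the domain to $(0,1/(2B_t)]$, which can only decrease the integral, and lower $\kappa_{t-1}$ to $\kappa_t$. The minimum of $e^y(y-1-\alpha)$ over $y\in\R$ is $-e^\alpha$. So, for any real $z$,
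\[
\frac{\partial}{\partial\kappa}\left[\kappa^{-1-\alpha}(e^{\kappa z}-2)\right]
=\kappa^{-2-\alpha}\left[e^{\kappa z}(\kappa z-1-\alpha)+2(1+\alpha)\right]\ge0~.
\]
Thus, lowering $\kappa$ increases the integrand by at most $2(\kappa_t^{-1-\alpha}-\kappa_{t-1}^{-1-\alpha})$. This quantity is nonnegative for every $\beta>0$, so $\Phi_t\le\Phi_{t-1}+2(N_t-N_{t-1})$.
\end{proof}

\paragraph{The regret.}
Fix $T\ge t_0$ and $\bu$ with finite divergence, and drop the index $T$. Let
\[
K=\KL(\bu;\bpi)+\ln\ln(9/\delta),\qquad n=K+3,\qquad \Lambda=\ln\big(5(n+1)\ln(9/\delta)\big)\ge1~.
\]
Take any $\bar\beta\in(0,1/(2B)]$. Note that $2(1+1/\alpha)\le5\ln(9/\delta)$. By Lemma~\ref{lem:pot}, the interval $[\frac{n}{n+1}\bar\beta,\bar\beta]$ contains a point $\beta$ where the integrand of $\Phi$ is at most $2N(n+1)/\bar\beta\le e^\Lambda\theta^{-\alpha}/\beta$. At this point,
\[
\kappa(G-\sigma)\le\Lambda+\alpha\ln(\kappa/\theta)+\ln(\kappa/\beta)~.
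\]
If $\beta<\theta$, this gives $G-\sigma\le(\Lambda+\ln(\theta/\beta))/\theta\le\Lambda/\beta$, because $\Lambda+\ln y\le\Lambda y$ for $y\ge1$. If $\beta\ge\theta$, then $\kappa=\beta$, and our choice of $\alpha$ gives
\[
\alpha\ln(\beta/\theta)=1+\alpha\ln(\beta\delta_0D)\le1+\beta\delta_0D~.
\]
Using $\sigma\le8\delta_0D$, in both cases we obtain $G(\beta)\le(\Lambda+1)/\beta+\delta D$.

Now apply \eqref{eq:basic} with $z_i=\sum_t\ln(1+\beta c_{t,i})$:
\[
\sum_{t=1}^T\langle\bu,\bc_t\rangle
\le\frac{\KL(\bu;\bpi)+\Lambda+1}{\beta}+\frac{\beta V(\bu)}{2(1-\beta B)}+\delta D
\le\frac{n+2+\ln(n+1)}{\bar\beta}+\frac{\bar\beta V(\bu)}{2(1-\bar\beta B)}+\delta D~.
\]
The last step uses $\KL(\bu;\bpi)+\Lambda+1\le n+\ln(n+1)$ and $1/\beta\le(1+1/n)/\bar\beta$.
Choose $\bar\beta$ as in \eqref{eq:tune}. Since $D\le B+\sqrt{Q}$ and undoing the clipping costs at most $B$, we have proved the following.

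\begin{theorem}
\label{thm:upper}
Let $\delta\in(0,1]$. For all losses in $\R^d$, all $T$, and all $\bu\in\Delta^{d-1}$, the algorithm \eqref{eq:alg} satisfies
\[
R_T(\bu)\le\sqrt{2V_T(\bu)\,H}+\delta\sqrt{Q_T}+2(H+1)B_T,
\]
where $H=K+\ln(K+4)+5$ and $K=\KL(\bu;\bpi)+\ln\ln(9/\delta)$.
\end{theorem}

The algorithm knows neither $T$ nor the range of the losses, and it never restarts. For losses in $[0,1]$, the choice $\delta=1/\sqrt T$ recovers \eqref{eq:squint}, while $\delta=1$ gives \eqref{eq:goal}.

The extra term is harmless in the usual applications. Take $\delta=1$, losses in $[0,1]$, and $k=\KL(\bu;\bpi)+1$. From $\sum_jx_{t,j}r_{t,j}=0$, we get
\[
P_T:=V_T(\bu)+Q_T=\sum_{t=1}^T\sum_{i,j}u_i\,x_{t,j}(g_{t,i}-g_{t,j})^2,
\]
and Theorem~\ref{thm:upper} gives $R_T(\bu)=\mathcal{O}(\sqrt{kP_T}+k)$. So, the same algorithm has the three guarantees below.
\begin{itemize}
\item \emph{Worst case.} Since $P_T\le T$ and $R_T(\bu)\le T$, it satisfies \eqref{eq:worst}.
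\item \emph{Small losses.} Let $L_T=\sum_t\langle\bg_t,\bu\rangle$. From $(g_{t,i}-g_{t,j})^2\le g_{t,i}+g_{t,j}$, we get $P_T\le2L_T+R_T(\bu)$. Hence, $R_T(\bu)=\mathcal{O}(\sqrt{kL_T}+k)$.
\item \emph{Bernstein condition.} Let $\bu=\be_i$ and $\nu\in[0,1]$. Suppose that, given the past, each $g_{t,j}-g_{t,i}$ has mean $\mu_{t,j}\ge0$ and second moment at most $b\mu_{t,j}^\nu$. Jensen's inequality gives $\E P_T\le bT^{1-\nu}(\E R_{T,i})^\nu$. Hence, $\E R_{T,i}=\mathcal{O}\big((bk)^{\frac1{2-\nu}}T^{\frac{1-\nu}{2-\nu}}+k\big)$. This is the rate of \citet{KoolenGVE16} with $\ln\ln T$ removed.
\end{itemize}

\subsection{An Inequality Satisfied by Every Algorithm}
From now on, the losses are in $[0,1]$. Consider any deterministic algorithm for two experts. This covers every $d\ge2$, by duplicating the second expert. For real $1\le v\le T$, define its overhead $h(v,T)$ by
\[
\sqrt{2v\,h(v,T)}=\sup\left\{R_{t,i}\ :\ 0\le t\le T,\ i\in\{1,2\},\ V_{t,i}\le v\right\},
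\]
where the supremum is also over the losses. Since $V_{t,i}\le t$, the worst-case regret up to time $s$ is $\sqrt{2s\,h(s,s)}$. Our aim is to show that, for each $\varepsilon\in(0,1]$,
\begin{equation}
\label{eq:law}
\int_v^Te^{-(1+\varepsilon)h(s,s)}\,\frac{\mathrm{d}s}{s}\le C\,\big(1+h(v,T)\big)~.
\end{equation}
The idea is to bound one probability in two ways. On random losses, an algorithm with small $h(v,T)$ must have a fair chance of keeping $V_{t,1}$ small throughout the game. When this happens, $R_{t,2}$ is essentially a random walk, which has to stay below the worst-case bound.

Fix $\varepsilon$, $v$, and $T$. We write $\mathcal{O}_\varepsilon$ when the constant depends only on $\varepsilon$. Let
\[
A=1+h(v,T),\qquad \omega=\frac1{12}\sqrt{\frac vA},\qquad L=\frac{16}{\varepsilon},\qquad s_*=C_0LvA^2,
\]
where $C_0\ge151^2$ is a large absolute constant. The values $s\le s_*$ contribute at most $\ln(s_*/v)=\mathcal{O}_\varepsilon(A)$ to the integral. For the rest, take $s_0\in[s_*,Ls_*)$ with $s_0\le T$, and let $s_n=s_0L^n$ and $h_n=h(s_n,s_n)$. It is enough to prove
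\begin{equation}
\label{eq:sum}
\sum_{n:\,s_n\le T}e^{-(1+\varepsilon)h_n}=\mathcal{O}_\varepsilon(A),
\end{equation}
because we can then integrate with respect to $\mathrm{d}s_0/s_0$.

\paragraph{The adversary.}
In round $t$, choose losses with $g_{t,1}-g_{t,2}=a_t\xi_t$, where $\xi_t$ is a fresh fair sign. Call the round \emph{heavy} if $x_{t,2}>\omega$, and in this case set $a_t=\omega/x_{t,2}$. Otherwise, call it \emph{light} and set $a_t=1$. Then,
\[
r_{t,1}=-x_{t,2}a_t\xi_t,\qquad r_{t,2}=r_{t,1}+a_t\xi_t~.
\]
The value $|r_{t,1}|$ is determined by the past. It is at most $\omega$, with equality in heavy rounds.

The light rounds are divided into consecutive blocks, one for each $n$ with $s_n\le T$. Block $n$ reads its signs from its own list of $\ell_n=\lfloor(1-2/L)s_n\rfloor$ independent signs, drawn in advance. It ends when the list is exhausted or when its running sum is at most $-2\sqrt{s_n}$. Let $X_n\ge-3\sqrt{s_n}$ be the final value of this sum. The $X_n$ are functions of separate lists. So, they are independent, and they are defined even for blocks that are never played.

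The game stops at the first time $\tau$ when the last block ends or $V_{\tau,1}>v/2$. Then, $V_{\tau,1}\le v/2+\omega^2\le v$, so there are at most $v/\omega^2=144A$ heavy rounds. The number of rounds played up to the end of block $n$ is at most
\[
144A+\left(1-\frac2L\right)\frac{L}{L-1}\,s_n\le s_n~.
\]
In particular, $\tau\le T$, and hence $R_{\tau,1}\le\sqrt{2vA}$ always holds.

\paragraph{The variance has a chance of staying small.}
Since $\cosh y\ge e^{y^2/4}$ for $|y|\le1$, the process $\exp(R_{t,1}/\omega-V_{t,1}/(4\omega^2))$ is a submartingale. We have $R_{\tau,1}/\omega\le12\sqrt2A\le17A$ and $(v/2)/(4\omega^2)=18A$. So, optional stopping gives
\[
1\le e^{17A}\Pr(V_{\tau,1}\le v/2)+e^{-A},
\]
and therefore $\Pr(V_{\tau,1}\le v/2)\ge e^{-18A}$.

Since $\cosh y\le e^{y^2/2}$, the process $\exp(-\eta R_{t,1}-\eta^2V_{t,1}/2)$ is a nonnegative supermartingale. Its maximal inequality, with $\eta=\sqrt{38A/v}$, gives $\Pr(\min_{t\le\tau}R_{t,1}<-\sqrt{38vA})\le e^{-19A}$. Hence, the event
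\[
\mathcal{E}=\Big\{V_{\tau,1}\le v/2,\ \min_{t\le\tau}R_{t,1}\ge-\sqrt{38vA}\Big\}
\]
has probability at least $e^{-18A}-e^{-19A}\ge e^{-19A}$.

\paragraph{On this event, no block ends high.}
On $\mathcal{E}$, all the blocks are completed. At the time $t\le s_n$ when block $n$ ends,
\[
\sqrt{2s_nh_n}\ge R_{t,2}\ge X_n-\sqrt{38vA}-144A-3\sum_{j<n}\sqrt{s_j}\ge X_n-2\sqrt{s_n},
\]
where we used $s_n\ge151^2vA^2$ and $L\ge16$. Let $q_n=\Pr\big(X_n>\sqrt{s_n}(\sqrt{2h_n}+2)\big)$. By independence, $e^{-19A}\le\Pr(\mathcal{E})\le\prod_n(1-q_n)$, so
\begin{equation}
\label{eq:q}
\sum_nq_n\le19A~.
\end{equation}

It remains to bound $q_n$ from below. The indices with $h_n>\ln s_n$ contribute at most $\sum_n1/s_n\le1$ to \eqref{eq:sum}, so assume $h_n\le\ln s_n$. Let $S_\ell$ be a sum of $\ell$ independent fair signs, and let $z_n=(\sqrt{2h_n}+2)\sqrt{s_n/\ell_n}$.

By Kolmogorov's inequality, all the partial sums of list $n$ exceed $-2\sqrt{s_n}$ with probability at least $3/4$. Increasing events of independent signs are positively correlated~\citep{Harris60}. Hence, $q_n\ge\frac34\Pr(S_{\ell_n}>z_n\sqrt{\ell_n})$.

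The ratio between $\Pr(S_\ell>z\sqrt\ell)$ and the standard Gaussian tail at $z$ tends to $1$ as $\ell\to\infty$, uniformly over $0\le z\le\ell^{1/7}$~\citep[Sections VII.3 and VII.6]{Feller68}. Here, $s_n/\ell_n\le L/(L-3)\le1+\varepsilon/4$ and $z_n=\mathcal{O}(\sqrt{\ln\ell_n})$. So, if $C_0$ is large enough,
\[
q_n\ge\frac{3}{8\sqrt{2\pi}}\,e^{-(z_n+1)^2/2},
\qquad
\frac{(z_n+1)^2}{2}\le\left(1+\frac\varepsilon4\right)\frac{(\sqrt{2h_n}+3)^2}{2}\le(1+\varepsilon)h_n+\mathcal{O}_\varepsilon(1)~.
\]
Together with \eqref{eq:q}, this proves \eqref{eq:sum}, and we obtain the following.

\begin{theorem}
\label{thm:lower}
For every $\varepsilon\in(0,1]$, there is a constant $C$, depending only on $\varepsilon$, such that the overhead of every algorithm satisfies \eqref{eq:law} for all $1\le v\le T$.
\end{theorem}

As a first consequence, Theorem~\ref{thm:upper} is sharp, even if $Q_T$ is relaxed to $T$.

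\begin{corollary}
\label{cor:delta}
Let $a,b\ge0$ and $\delta\in(0,1]$. Suppose that an algorithm for two experts guarantees $R_{T,i}\le\sqrt{2aV_{T,i}}+\delta\sqrt T+b$ for all $T$ and $i$. Then, $a\ge(1-o(1))\ln\ln(1/\delta)$ as $\delta\to0$, uniformly in $b$.
\end{corollary}
\begin{proof}
Let $v=\max\{1,b^2\}$, $T=v/\delta^2$, and $a'=(\sqrt{2a}+2)^2/2$. Then, $h(v,T)\le a'$ and $h(s,s)\le a'$ for $s\ge v$. So, \eqref{eq:law} gives $2\ln(1/\delta)\le C(1+a')e^{(1+\varepsilon)a'}$. Take logarithms, let $\delta\to0$, and then let $\varepsilon\to0$.
\end{proof}

In particular, no additive term of order $o(\sqrt T)$ can replace $\sqrt{Q_T}$ in \eqref{eq:goal}.

\subsection{Every Achievable Overhead Comes from a Prior}
\label{sec:prior}
We now prove that \eqref{eq:law} is the only constraint. Call $h(v,T)\ge0$ a \emph{profile} if $v\,h(v,T)$ is nondecreasing in both arguments. The overhead of any algorithm is a profile. Fix $\varepsilon\in(0,1]$, $C\ge2$, and $T_0\in[2,\infty]$, and suppose that a profile $h$ satisfies \eqref{eq:law} for all $1\le v\le T\le T_0$.

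\paragraph{The prior.}
We use a mixture of the Gaussian priors of \citet{Orabona26}, whose total mass can be infinite. For $s\ge1$ and $0<\beta\le1/2$, let
\[
\lambda(s)=\frac\varepsilon C\,e^{-(1+\varepsilon)h(s,s)},\qquad
M(s)=\exp\int_1^s\lambda(z)\frac{\mathrm{d}z}z,\qquad
F(\beta)=\int_1^\infty\sqrt{\varepsilon s}\,e^{-\varepsilon s\beta^2/2}\dd M(s),
\]
with $\lambda(s)=0$ for $s>T_0$. Since $\lambda\le1/2$, we have $M(s')\le M(s)\sqrt{s'/s}$ for $s'\ge s$. The Gaussian of index $s$ has mass at most $2$ and second moment at most $2/(\varepsilon s)$ on the positive half-line. So, for $T\ge1$,
\begin{equation}
\label{eq:budget}
\int_0^{1/2}\min\{1,\beta^2T\}F(\beta)\dd\beta
\le\frac2\varepsilon\left(M(T)+\int_T^\infty\frac Ts\cdot\frac{M(T)}2\sqrt{\frac sT}\,\frac{\mathrm{d}s}s\right)=\frac{4M(T)}\varepsilon~.
\end{equation}

\paragraph{The potential.}
Let $\psi(\beta)=\frac{\beta^2}{2(1-\beta)}\le\beta^2$. We take the Squint potential, symmetrized in $\beta$ and with negative regrets truncated at zero:
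\begin{equation}
\label{eq:alg2}
\phi(R,V)=\int_0^{1/2}\left(\cosh(\beta R_+)e^{-\psi(\beta)V}-1\right)F(\beta)\dd\beta,
\qquad
x_{t+1,i}\propto\pi_i\,\partial_R\phi(R_{t,i},V_{t,i})~.
\end{equation}
We play $\bpi$ if all the weights vanish. The integrals converge by \eqref{eq:budget}.

For $|r|\le1$, \eqref{eq:basic} gives $e^{\pm\beta r-\psi(\beta)r^2}\le1\pm\beta r$. It follows that
\[
\cosh(\beta(R+r)_+)\,e^{-\psi(\beta)r^2}\le\cosh(\beta R_+)+\beta r\sinh(\beta R_+)~.
\]
Indeed, for $R\ge0$ we drop the positive part on the left and expand the hyperbolic cosine, and the case $R<0$ follows from the case $R=0$. Hence, $\phi(R+r,V+r^2)\le\phi(R,V)+r\,\partial_R\phi(R,V)$. Using $\sum_ix_{t,i}r_{t,i}=0$, we get $\sum_i\pi_i\phi(R_{T,i},V_{T,i})\le0$. By \eqref{eq:budget} and $V_{T,i}\le T$, this implies
\begin{equation}
\label{eq:cosh}
\int_0^{1/2}\sum_i\pi_i\big(\cosh(\beta(R_{T,i})_+)-1\big)e^{-\psi(\beta)V_{T,i}}F(\beta)\dd\beta\le\frac{4M(T)}\varepsilon~.
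\end{equation}
The sum is nonnegative. It is also at least $Y(\beta)/2-1$, where $Y(\beta)=\sum_i\pi_ie^{\beta R_{T,i}-\psi(\beta)V_{T,i}}$.

\paragraph{The regret.}
Let $\max\{2,V_T(\bu)\}\le v\le T\le T_0$ and write $h=h(v,T)$. The positive constants $C_1,C_2,C_3$ below depend only on $\varepsilon$ and $C$. Take $\bar\beta\in[1/(2\sqrt v),1/2]$ and $I=[\bar\beta/(1+\varepsilon),\bar\beta]$, so that $|I|\ge\varepsilon/(4\sqrt v)$.

For $s\in[v/(1+\varepsilon),v]$, we have $h(s,s)\le(1+\varepsilon)h$, because $h$ is a profile, and $M(s)\ge M(v)/2$. Keeping only these $s$ in the definition of $F$,
\[
\int_IF(\beta)\dd\beta\ge\frac{M(v)}{C_1}\exp\left(-(1+\varepsilon)^2h-\frac{\varepsilon v\bar\beta^2}2\right).
\]
On the other hand, \eqref{eq:law} says precisely that $M(T)/M(v)\le e^{\varepsilon(1+h)}$. So, by \eqref{eq:cosh}, some $\beta\in I$ satisfies
\[
\ln Y(\beta)\le(1+\varepsilon)^3h+\frac{\varepsilon v\bar\beta^2}2+C_2~.
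\]
By \eqref{eq:basic}, $\beta R_T(\bu)\le\psi(\beta)v+\KL(\bu;\bpi)+\ln Y(\beta)$. Dividing by $\beta$, we get
\[
R_T(\bu)\le\frac{H_0}{\bar\beta}+\frac{\bar\beta(1+\varepsilon)^2v}{2(1-\bar\beta)},
\qquad H_0=(1+\varepsilon)^4(\KL(\bu;\bpi)+h)+C_3,
\]
where we may assume $C_3\ge2$. Apply \eqref{eq:tune} with $H_0$, $B=1$, and $V=(1+\varepsilon)^2v$. Its choice of $\bar\beta$ is at least $1/(2\sqrt v)$, as required. This proves the converse of Theorem~\ref{thm:lower}.

\begin{theorem}
\label{thm:prior}
Let $\varepsilon\in(0,1]$ and $C\ge2$, and let $h$ be a profile satisfying \eqref{eq:law} for all $1\le v\le T\le T_0$. For all $d$, $\bpi$, $\bu$, and all $\max\{2,V_T(\bu)\}\le v\le T\le T_0$, the algorithm \eqref{eq:alg2} satisfies
\[
R_T(\bu)\le\sqrt{2vH}+2H,\qquad H=(1+\varepsilon)^6\big(\KL(\bu;\bpi)+h(v,T)\big)+C',
\]
where $C'$ depends only on $\varepsilon$ and $C$.
\end{theorem}

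By Theorem~\ref{thm:lower}, we can take $h$ to be the overhead of an arbitrary algorithm. So, \emph{any overhead achieved on two experts is achieved on any number of experts by a choice of the prior}, up to a factor arbitrarily close to $1$ and an additive constant. The bound also has the customary term $2H$, which is of lower order when $H=o(v)$. We do not claim that this term is optimal outside that regime.

Finally, we spell out three instances.
\begin{itemize}
\item \emph{Optimal worst case, unknown horizon.} The profile $h(v,T)=1+\ln(T/v)$ satisfies \eqref{eq:law}. So, one anytime algorithm has both \eqref{eq:worst} and a second-order bound with overhead $\mathcal{O}(1+\ln(T/v))$. Conversely, anytime regret $\mathcal{O}(\sqrt T)$ means that $h(s,s)$ is bounded. Then, \eqref{eq:law} forces $1+h(v,T)=\Omega(\ln(T/v))$. Taking $v=\sqrt T$ shows that \eqref{eq:squint} and \eqref{eq:worst} are incompatible.

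\item \emph{Optimal worst case, known horizon.} For the profile $h(v,T)=1+\ln\ln(eT_0/v)$, the integral in \eqref{eq:law} is at most $1/\varepsilon$. So, \eqref{eq:squint} and \eqref{eq:worst} can both be achieved at a known horizon $T_0$. Hence, not knowing the horizon makes the overhead exponentially larger, and no doubling trick can avoid this.

\item \emph{The intermediate cases.} For $\gamma\in(0,1)$, the function
\[
h(v,T)=1+(1-\gamma)\ln\ln(ev)+\ln^\gamma(eT)-\ln^\gamma(ev)
\]
is a profile. The integral in \eqref{eq:law} is at most $(\ln^\gamma(eT)-\ln^\gamma(ev))/\gamma$, so $C=2/\gamma$ works. Thus, the overhead $\mathcal{O}(\ln^\gamma T)$ is compatible with a worst-case leading term arbitrarily close to $\sqrt{2(1-\gamma)T\ln\ln T}$. Conversely, suppose that $h(s,s)\le(1-\gamma+o(1))\ln\ln s$. Integrating over $[\sqrt T,T]$ in \eqref{eq:law} gives $h(v,T)\ge(\ln T)^{\gamma-o(1)}$ for all $v\le\sqrt T$.
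\end{itemize}

\section{History Bits}
Bounds in terms of $V_{T,i}$ are due to \citet{GaillardSVE14}. \citet{KoolenVE15} combined them with priors over the experts and obtained the overheads $\ln\ln T$ and $\ln\ln V$. They also introduced the product form of Squint and its use with an improper prior. The scale-free Squint of \citet{MhammediKVE19} uses restarts and keeps the $\ln\ln T$ term. We took from it the combination of clipping with a shrinking range of betting fractions. Aggregating one sub-algorithm for each learning rate, as in \eqref{eq:alg}, is the design of MetaGrad~\citep{VanErvenK16}.

The variance $Q_T$ goes back to \citet{CesaBianchiMS07}, whose bound has leading term of order $\sqrt{Q_T\ln d}$. \citet{MarinovZ21} showed that its quantile version is impossible, so $Q_T$ cannot simply replace $V_T(\bu)$ in \eqref{eq:goal}. \citet{NegreaBCOR21} have a variance bound without iterated logarithms, but it is linear in the divergence. \citet{FreundHPQW26} and \citet{Luo26} use a different variance, weighted by the curvature of the potential, with overheads $\ln V$ and $\ln\ln T$ respectively. The former also announce a version without $\ln V$ that adds $\ln d$ to that variance.

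The view that $\ln\ln T$ is removed by moving prior mass towards zero comes from \citet{Orabona26}, who attributes the remark to Koolen and van Erven. Potentials whose lower bound decreases over time, as in \eqref{eq:alg2}, were used by \citet{HarveyLPR20} for anytime regret and by \citet{ZhangYCP24} for second-order bounds in unconstrained learning. The truncation of negative regrets is from \citet{ChaudhuriFH09}.

The integral in \eqref{eq:law} is a finite-window relative of the Kolmogorov--Erd\H{o}s test~\citep{Erdos42}, and the link between mixtures and such boundaries goes back to \citet{RobbinsS70}. A related trade-off, between the regret to the best expert and the regret to a fixed baseline, was found by \citet{EvenDarKMW08}.

\end{document}
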